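\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{questionbox}{colback=blue!5,colframe=blue!50,boxrule=1pt}
\newcommand{\alg}{\texttt{IPEA-RUCB}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{Counting Direct Comparisons Is Enough:\\
A Short Analysis of Dueling Bandits with Augmented Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling bandit algorithms learn preferences from pairwise comparisons.
Feedback augmentation lets one comparison inform many pairs, each through a
dependency weight. Wang, Sun and Li introduced confidence bounds for this
setting, together with a concentration theorem and the regret bound
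$\mathcal{O}(w^{-1}\hat K^2\log T)$ for their algorithm \alg. Here $w$ is the
smallest weight, and $\hat K$ bounds both the number and the sizes of the soft
clusters of candidates. We give short, self-contained proofs of both results.
One supermartingale gives concentration with the original constants. One
elementary inequality then eliminates the related observations and leads to
regret $\mathcal{O}(w^{-1}K\log T)$ for $K$ candidates, under any dependency
structure. The cluster bound follows because $K\le\hat K^2$.
\end{abstract}

\section{Introduction}

Systems that adapt to their users must learn preferences from few questions.
The dueling bandit (DB) framework \cite{Yue12} models this task as a sequence
of pairwise comparisons, and the relative upper confidence bound (RUCB)
algorithm \cite{Zoghi14} solves it without a parametric reward model. RUCB,
however, learns about a pair only by querying that pair. Wang, Sun and Li
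\cite{Wang25} therefore augment its confidence bounds with weighted
observations from related pairs. Their analysis of the resulting algorithm,
\alg, begins with a concentration theorem and culminates in a regret theorem.
We look for a simpler route to both, guided by three research questions (RQs).

\medskip\noindent
\textbf{RQ1}: \textit{Can the concentration property be obtained for all
rounds at once?}

The existing proof tracks the arrival times of observations, applies a tail
bound to every sample size, splits the resulting series, and compares it with
an integral. We use a single supermartingale whose exponent matches the
confidence radius.

\medskip\noindent
\textbf{RQ2}: \textit{Must the analysis count related observations?}

Counting them requires knowing which pairs share feedback. It also introduces a
factor $w^{-2}$ in \cite{Wang25}, although the regret theorem there states
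$w^{-1}$. We count only direct comparisons, and the stated factor appears
immediately.

\medskip\noindent
\textbf{RQ3}: \textit{What does the regret theorem need from the clusters?}

The existing argument separates comparisons between clusters from comparisons
within them. It also relies on the assertion that a cluster without the winner
has only boundedly many internal comparisons. We need only that every candidate
lies in some cluster.

\medskip
Our contributions are the following.
\begin{itemize}
\item We prove the concentration theorem of \cite{Wang25} with the same
constants, for every $\alpha>1/2$, and with no sum over rounds or sample sizes.
\item We bound the augmented confidence radius in terms of direct comparisons
alone.
\item We prove the regret theorem of \cite{Wang25} with $K$ in place of
$\hat K^2$ and without its assumption of bidirectional dependency.
\end{itemize}
These proofs quote only Hoeffding's lemma and Ville's inequality. Their
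treatment of the selection rule adapts ideas of \cite{Zoghi14}, as detailed in
Appendix~\ref{app:related}.

\section{Problem Formulation}

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $p_{i,j}$, where
$p_{i,j}+p_{j,i}=1$. A Condorcet winner $*$ satisfies
$\Delta_j:=p_{*,j}-\frac12>0$ for all $j\ne*$. Put $\Delta_*=0$ and
$\Delta=\min_{j\ne*}\Delta_j$. In each round $t=1,2,\dots$ the learner compares
two arms $c,d$ and incurs regret $(\Delta_c+\Delta_d)/2\le\frac12$. The sum
over the first $T$ rounds is $R(T)$.

Each ordered pair $(i,j)$ with $i\ne j$ has a list of observations
$X_{i,j}^1,X_{i,j}^2,\dots$, in order of arrival, with weights
$w_{i,j}^k\in[0,1]$. Comparing $i$ with $j$ adds a \emph{direct} observation of
weight $1$ to the lists of $(i,j)$ and $(j,i)$. It may also contribute one
\emph{related} observation to each other list. Given its weight and the earlier
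entries of its list,
\begin{equation}\label{eq:model}
X_{i,j}^k\sim\mathrm{Bernoulli}(w_{i,j}^k\,p_{i,j}).
\end{equation}
This covers the independent observations of \cite{Wang25}. Different lists may
depend on one another arbitrarily.

At the start of round $t$, let $n_{i,j}\le t$ be the length of the list, let
$N_{i,j}=N_{j,i}$ be its number of direct observations, and let $W_{i,j}$ be
its total weight. The augmented mean, radius and confidence bounds are
\begin{equation}\label{eq:bounds}
\hat p_{i,j}=\frac{\sum_{k\le n_{i,j}}X_{i,j}^k}{W_{i,j}},\qquad
\rho_{i,j}=\frac{\sqrt{\alpha\,n_{i,j}\ln t}}{W_{i,j}},\qquad
\hat u_{i,j}=\hat p_{i,j}+\rho_{i,j},\qquad
\hat l_{i,j}=\hat p_{i,j}-\rho_{i,j}.
\end{equation}
These are the bounds of \cite{Wang25}, whose parameter $\eta$ equals
$W_{i,j}/n_{i,j}$. If $W_{i,j}=0$, the convention $x/0:=1$ gives the interval
$[0,2]$. On the diagonal, $\hat l_{i,i}=\hat u_{i,i}=\frac12$.

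Throughout, $\alpha>\frac12$, $\delta\in(0,1)$, and
\[
C(\delta)=\left(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\right)^{\frac1{2\alpha-1}}>1 .
\]

\section{Method}

\alg\ is the RUCB algorithm of \cite{Zoghi14} run with the
bounds~\eqref{eq:bounds}. Algorithm~\ref{alg:main} states it in full. The
pseudo-code in \cite{Wang25} cites this selection rule but does not print the
assignment $\cB\gets\cC$. Appendix~\ref{app:limits} shows that the regret
theorem is false without it.

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\cB\gets\emptyset$
\FOR{$t=1,2,\dots$}
\STATE $\cC\gets\{i:\hat u_{i,j}\ge\frac12\text{ for all }j\}$; if this is
empty, let $\cC$ consist of one random arm
\STATE $\cB\gets\cB\cap\cC$; if $|\cC|=1$, then $\cB\gets\cC$
\STATE Draw the champion $c$: if $\emptyset\ne\cB\ne\cC$, toss a fair coin to
choose between the arm in $\cB$ and a uniform arm of $\cC\setminus\cB$;
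otherwise draw uniformly from $\cC$
\STATE Choose the challenger $d\in\arg\max_j\hat u_{j,c}$, with $d\ne c$ in
case of a tie
\STATE Compare $c$ with $d$, and record the direct and related observations
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{\texttt{AugConfidenceBound}: One Supermartingale for All Rounds}

\paragraph{Concentration Property}
We begin with the concentration theorem of \cite{Wang25}, which does not depend
on the selection rule.

\begin{theorem}\label{thm:conc}
Let $\cE$ be the event that $p_{i,j}\in[\hat l_{i,j},\hat u_{i,j}]$ for all
$i,j$ in every round $t>C(\delta)$. Then $P(\cE)>1-\delta$.
\end{theorem}

Appendix~\ref{app:conc} contains the proof. It treats $(i,j)$ and $(j,i)$
separately, since $\hat p_{i,j}+\hat p_{j,i}$ need not equal $1$ when some
weights are below $1$.

\begin{questionbox}
\textbf{Insights on RQ1}: \textit{The estimation error and the radius have the
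same denominator, so the total weight cancels. What remains is a martingale
with bounded increments, and one maximal inequality controls it in every
round.}
\end{questionbox}

\subsection{\texttt{DuelingBanditAlgo}: Regret from Direct Comparisons}

\paragraph{Sample Efficiency}
From now on, suppose that all weights are at least $w\in(0,1]$. Then
$W_{i,j}\ge w\,n_{i,j}$. Also $W_{i,j}\ge N_{i,j}$, because direct observations
have weight $1$. Multiplying these gives $W_{i,j}^2\ge w\,n_{i,j}N_{i,j}$, and
hence
\begin{equation}\label{eq:key}
\rho_{i,j}\le\sqrt{\frac{\alpha\ln t}{w\,N_{i,j}}}
\qquad\text{whenever }N_{i,j}\ge1 .
\end{equation}
Related observations play no further part in the analysis.

\begin{theorem}\label{thm:count}
Let $D=17\alpha/(w\Delta^2)$. On $\cE$, the following holds for every $T\ge2$.
During the rounds $C(\delta)<t\le T$, no arm other than $*$ is compared with
itself, and any two distinct arms are compared at most $D\ln T$ times.
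\end{theorem}

See Appendix~\ref{app:count} for the proof.

\begin{questionbox}
\textbf{Insights on RQ2}: \textit{However many related observations a pair
receives, its radius is at most $w^{-1/2}$ times the radius that its direct
comparisons alone would give.}
\end{questionbox}

\paragraph{Regret Analysis}
Summing Theorem~\ref{thm:count} over all pairs would give order $K^2\log T$. We
use that sum only for an initial period. Afterwards it suffices to count the
$K-1$ pairs that contain the winner.

\begin{theorem}\label{thm:regret}
With probability greater than $1-\delta$, \alg\ satisfies, for all $T\ge1$,
\begin{equation}\label{eq:regret}
R(T)\le 2KD\ln T+C(\delta)+\tfrac12K^2D\ln(K^2D).
\end{equation}
In particular, suppose the arms are covered by $C$ possibly overlapping
clusters of sizes $K_1,\dots,K_C$, and let $\hat K=\max\{C,K_1,\dots,K_C\}$.
Then $R(T)=\mathcal{O}(w^{-1}\hat K^2\log T)$.
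\end{theorem}

We prove this in Appendix~\ref{app:regret}. With $w$ equal to the smallest
weight, the last assertion is the regret theorem of \cite{Wang25}. As in that
paper, $\mathcal{O}(\cdot)$ suppresses $\alpha$, the gaps, and additive terms
independent of $T$.

\begin{questionbox}
\textbf{Insights on RQ3}: \textit{Clusters enter only through the inequality
$K\le K_1+\dots+K_C\le\hat K^2$. Their overlaps and the direction of the
dependencies are irrelevant to the bound.}
\end{questionbox}

\section{Conclusions}

The concentration and regret theorems for \alg\ follow from one deviation
lemma, the radius inequality~\eqref{eq:key}, and a count of rounds. The
argument needs no cluster decomposition and applies to every pattern of
feedback sharing that satisfies~\eqref{eq:model}.

\appendix

\section{Related Work}\label{app:related}

\subsection{Dueling Bandits}
Dependent arms have been modeled through utility functions \cite{Chen16} and
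Gaussian processes \cite{Sui17}. The observation model, the algorithm and the
two target theorems considered here are due to \cite{Wang25}.

The closest earlier analysis is that of Zoghi et al.\ \cite{Zoghi14}, who
introduced $C(\delta)$ and proved an $\mathcal{O}(K\log T)$ bound without
augmentation. We take two ideas from them. First, a pair is selected only while
its confidence interval is wide. Second, the winner eventually stays in $\cB$
and is then champion at least half of the time. Both are proved below in the
form we need. What we add is inequality~\eqref{eq:key}, the reduction through
$K\le\hat K^2$, and the use of one lemma for both the feedback and the
algorithm's coin.

\subsection{Time-Uniform Concentration}
Integrating exponential martingales against a flat measure is a device of
Robbins \cite{Robbins70} and Lai \cite{Lai76}. Wang and Ramdas
\cite{WangRamdas} develop it for sub-Gaussian observations.
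Lemma~\ref{lem:dev} applies this known device to the RUCB radius.

\section{Theoretical Analysis}

We use two classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{Hoeffding63}. If $X\in[0,1]$, then
$E[e^{\lambda(X-E[X\mid\cF])}\mid\cF]\le e^{\lambda^2/8}$ for every real
$\lambda$ and every $\sigma$-field $\cF$.
\item \emph{Ville's inequality} \cite{Ville39}. A nonnegative supermartingale
$(M_n)_{n\ge1}$ satisfies $P(\sup_nM_n\ge x)\le E[M_1]/x$ for every $x>0$.
\end{itemize}

\begin{lemma}\label{lem:dev}
Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration $(\cF_k)_{k\ge0}$, and
let $S_n=\sum_{k=1}^n(X_k-E[X_k\mid\cF_{k-1}])$. With probability greater than
$1-\delta/K^2$,
\begin{equation}\label{eq:dev}
|S_n|\le\sqrt{\alpha n\ln t}\qquad
\text{for all integers }t>C(\delta)\text{ and }0\le n\le t .
\end{equation}
\end{lemma}

\begin{proof}
By Hoeffding's lemma, $e^{\lambda S_n-\lambda^2n/8}$ is a supermartingale for
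each $\lambda$. By Tonelli's theorem, so is
\[
M_n=\frac1{\sqrt{8\pi}}\int_{\mathbb R}e^{\lambda S_n-\lambda^2n/8}\,d\lambda
=\frac{e^{2S_n^2/n}}{\sqrt n},\qquad n\ge1 .
\]
Since $S_1^2\le1$ and $E[S_1^2]\le\frac14$, convexity gives
$E[M_1]\le1+(e^2-1)/4<2\sqrt2$. If~\eqref{eq:dev} fails at $(t,n)$, then
$n\ge1$, $t\ge2$, and
\[
M_n>\sqrt t\;t^{2\alpha-1}>\sqrt2\,C(\delta)^{2\alpha-1}>2\sqrt2\,K^2/\delta .
\]
By Ville's inequality, this has probability less than $\delta/K^2$.
\end{proof}

\subsection{Concentration Property: Proof of Theorem~\ref{thm:conc}}
\label{app:conc}

\begin{proof}
Apply Lemma~\ref{lem:dev} to the list of $(i,j)$, padded with zeros of weight
zero if it is finite. Let $\cF_k$ be generated by the first $k$ observations
and the first $k+1$ weights. If $W_{i,j}>0$, then~\eqref{eq:model} gives
$\hat p_{i,j}-p_{i,j}=S_{n_{i,j}}/W_{i,j}$, so~\eqref{eq:dev} gives
$|\hat p_{i,j}-p_{i,j}|\le\rho_{i,j}$. If $W_{i,j}=0$ or $i=j$, the interval
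contains $p_{i,j}$ by convention. A union bound over the $K(K-1)$ lists
finishes the proof.
\end{proof}

\subsection{Sample Complexity: Proof of Theorem~\ref{thm:count}}
\label{app:count}

\begin{proof}
Assume $\cE$, and consider a round $C(\delta)<t\le T$ with $(c,d)\ne(*,*)$. We
have $\hat u_{*,j}\ge p_{*,j}\ge\frac12$ for all $j$. Thus $*\in\cC$, and the
fallback in line 3 is not used. There are two cases.
\begin{itemize}
\item If $c\ne*$, then $\hat u_{c,d}\ge\frac12$ and
$\hat u_{d,c}\ge\hat u_{*,c}\ge\frac12+\Delta$.
\item If $c=*$, then $\hat u_{c,d}\ge\frac12+\Delta$ and
$\hat u_{d,c}\ge\hat u_{c,c}=\frac12$.
\end{itemize}
In both cases $\hat u_{c,d}+\hat u_{d,c}\ge1+\Delta$, which forces $c\ne d$. On
$\cE$ we also have $\hat u_{i,j}\le p_{i,j}+2\rho_{i,j}$ for $i\ne j$. So
either $N_{c,d}=0$ or, by~\eqref{eq:key},
\[
\Delta\le2\rho_{c,d}+2\rho_{d,c}\le4\sqrt{\frac{\alpha\ln T}{w\,N_{c,d}}} .
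\]
Hence $N_{c,d}\le16\alpha\ln T/(w\Delta^2)$ at the start of the round. Each
comparison of the two arms raises $N_{c,d}$ by one, so there are at most
$1+16\alpha\ln T/(w\Delta^2)$ such comparisons. This is at most $D\ln T$,
because $\alpha\ln T/(w\Delta^2)\ge2\ln2>1$.
\end{proof}

\subsection{Regret Analysis: Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

\begin{proof}
Put $t_0=C(\delta)$ and $A=K^2D$. The bound is trivial for $T\le t_0$, so let
$T>t_0$. Call a round \emph{free} if $(c,d)=(*,*)$ and \emph{costly} otherwise.
Then $R(T)$ is at most half the number of costly rounds. Moreover,
\begin{equation}\label{eq:costly}
\text{every round with }|\cC|\ge2\text{ is costly.}
\end{equation}
Indeed, if $c=*$, any other $j\in\cC$ has
$\hat u_{j,*}\ge\frac12=\hat u_{*,*}$, so the tie rule gives $d\ne*$.

Call a round $t>t_0$ a \emph{toss} if $\cB=\{*\}\ne\cC$ in line 5. A toss is
\emph{heads} if $c=*$ and \emph{tails} otherwise. We may read the successive
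outcomes from an infinite sequence of independent fair coins. Apply
Lemma~\ref{lem:dev} to this sequence and to the $K(K-1)$ lists. Since
$K(K-1)+1\le K^2$, with probability greater than $1-\delta$ the event $\cE$
holds and the coins satisfy~\eqref{eq:dev}. The rest is deterministic.

\emph{Before the first free round.}
If all rounds in $(t_0,t]$ are costly, Theorem~\ref{thm:count} and
$\ln(t/A)\le t/A$ give
\[
t\le t_0+\tfrac12A\ln t\le t_0+\tfrac12t+\tfrac12A\ln A .
\]
So there is a first free round $\tau>t_0$, and at most $2t_0+A\ln A$ rounds
precede it. By~\eqref{eq:costly}, round $\tau$ has $\cC=\{*\}$ and sets
$\cB=\{*\}$. This never changes, since $*$ stays in $\cC$.

\emph{After the first free round.}
Let $h$ count the costly rounds in $(t_0,T]$ with $c=*$. By
Theorem~\ref{thm:count}, $h\le(K-1)D\ln T$. Every other costly round in
$(\tau,T]$ is a toss showing tails. Suppose there are $m$ tosses up to round
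$T$, of which $y$ are tails. Heads are costly by~\eqref{eq:costly}, so
$m\le h+y$. By~\eqref{eq:dev} and the AM--GM inequality,
\[
y\le\tfrac12m+\sqrt{\alpha m\ln T}\le\tfrac34m+\alpha\ln T
\le\tfrac34(h+y)+\alpha\ln T .
\]
Thus $h+y\le4h+4\alpha\ln T\le4KD\ln T$.

In total, at most $2t_0+A\ln A+4KD\ln T$ rounds are costly, which
proves~\eqref{eq:regret}. Finally, $K\le K_1+\dots+K_C\le\hat K^2$, so the
coefficient of $\ln T$ in~\eqref{eq:regret} is at most
$34\alpha\hat K^2/(w\Delta^2)$.
\end{proof}

\section{Limitations}\label{app:limits}

Like the theorems of \cite{Wang25}, ours assume that the weights
in~\eqref{eq:model} are correct. They do not show that augmentation improves on
plain RUCB. The two examples below explain where our formulation differs from
the printed text of \cite{Wang25}. The proofs above use neither of them.

\paragraph{Total Observation Counts}
An intermediate theorem of \cite{Wang25} bounds the total count $n_{i,j}$, with
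probability greater than $1-\delta$, by
\[
\max\Big\{C(\delta),\
\frac{4\alpha\ln t}{w^2\min\{\Delta_i^2,\Delta_j^2\}}\Big\}.
\]
We replace it by Theorem~\ref{thm:count} because it can fail. Take arms
$*,1,2,3$ with $p_{*,1}=p_{2,3}=0.6$ and $p_{*,2}=p_{*,3}=0.9$. Let $(*,1)$ and
$(2,3)$ share all outcomes with weight $1$, and likewise the reversed pairs.
Then $n_{2,3}=n_{1,*}$.

Letting $\delta\to0$ in Theorem~\ref{thm:regret} shows that, almost surely,
infinitely many rounds are free. In those rounds
$\hat p_{1,*}+\sqrt{\alpha\ln t/n_{1,*}}\le\frac12$. Hence
$n_{1,*}\to\infty$, and $\hat p_{1,*}\to0.4$ by the strong law of large
numbers. Along these rounds $n_{2,3}\ge(100-o(1))\alpha\ln t$, whereas the
asserted bound is eventually $25\alpha\ln t$.

\paragraph{The Selection Rule}
The condition $d\ne c$ must apply only to ties, since otherwise every round
costs at least $\Delta/2$. The assignment $\cB\gets\cC$ is also necessary.
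Without it, $\cB$ stays empty and the champion is uniform on $\cC$. We show
that this variant violates the cluster bound.

For large $q$, split $K=q^3$ arms into $q$ equal blocks, and take all unions of
two blocks as clusters. Then $\hat K=2q^2$. Any two arms share a cluster, and
\cite{Wang25} does not augment comparisons within a cluster, so all
observations are direct and $w=1$. Set $p_{*,j}=1$ and $p_{i,j}=\frac12$ for
$i,j\ne*$. The proofs of Theorems~\ref{thm:conc} and~\ref{thm:count} do not
involve $\cB$. So, almost surely, all intervals are eventually valid and only
$\mathcal{O}(\log t)$ of the first $t$ rounds are costly.

Let epoch $m$ consist of the rounds with $\lfloor4\alpha\ln t\rfloor=m$. In a
late epoch, an arm $j\ne*$ lies in $\cC$ exactly when $N_{j,*}\le m$, and it
can meet $*$ only while in $\cC$. Epoch lengths grow exponentially, so every
late epoch contains a free round, where $\cC=\{*\}$. Consequently every late
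epoch starts with $N_{j,*}=m$ for all $j\ne*$, and each such $j$ leaves $\cC$
by meeting $*$ once.

If $j$ is the champion in that meeting, then
$\hat u_{i,j}\le\hat u_{*,j}<2$, and so $N_{i,j}>\frac14\alpha\ln t$ for all
$i\ne j$. If at least $K/2$ arms leave in this way in each of infinitely many
epochs, then $\limsup_TR(T)/\ln T=\Omega(K^2)$.

Otherwise, in every late epoch, $*$ is the champion in at least $K/4-1$ rounds
with $|\cC|\ge K/4$. Each round with $|\cC|\ge K/4$ is costly and has champion
$*$ with conditional probability at most $4/K$. By the strong law for bounded
martingale differences, the first $m$ epochs contain at least
$(1-o(1))\frac K4(\frac K4-1)m$ such rounds. In both cases
$\limsup_TR(T)/\ln T=\Omega(q^6)$, while $\hat K^2=4q^4$.

\end{document}
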